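\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{THEOREM}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\pf}[1]{\noindent{\bf Proof of #1:}}
\newcommand{\rem}{\medskip\noindent{\it Remark: }}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Arbitrary Dynamics and Spurious Steady States\\ in Trading Networks with Middlemen}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nguyen, Subramanian and Berry study bargaining with middlemen on a network through limit stationary equilibria, and leave open how these relate to the equilibria of the finite-player game. We show that all of them can be spurious. For a suitable network and discount factor, every subgame perfect equilibrium of every large finite economy produces large inventory cycles in the long run, from every initial state. The long-run probability of being near any limit stationary equilibrium is exponentially small in the population size. In this result agents are impatient relative to their meeting rates.

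For the infinite economy we show that patience is no remedy. Any continuous vector field on a compact set of interior inventory levels is approximated, up to the unit of time, by one fixed network, in all of its equilibria and for all discount factors close to one. For such discount factors, approximating steady-state inventories within any constant below $1/2$ is PPAD-hard, and predicting long-run inventories is PSPACE-hard. Our networks have one producer node, no transaction costs and at most one middleman on each route, but their parameters span many scales.
\end{abstract}

\section{Introduction}

Where goods pass through middlemen, the stocks that the middlemen hold matter to everyone else. A buyer who can easily find a dealer with stock will not pay much. What buyers will pay determines which trades the dealers accept, and those trades determine the stocks. Search models of intermediation, beginning with \citet{RW87}, usually handle this feedback by assuming a steady state.

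\citet{NSB13} brought this approach to networks. Populations of producers, middlemen and consumers occupy the nodes of a graph, meet at random along its links, and bargain. The authors show that under fixed stationary strategies the stocks of a large economy settle at a single state. A \emph{limit stationary equilibrium} consists of strategies that are optimal at the state they generate, and one always exists. The model's predictions about bargaining power, delay and the division of surplus are all computed at such a state. Whether the equilibria of the game with finitely many players bear these predictions out is left as an open problem.

We show that they need not, and that the model places essentially no restriction on how equilibrium inventories move. Our networks lie within the original model. They have a single producer node, no transaction costs, and no trade between middlemen. They are, however, engineered: their populations, meeting probabilities and valuations lie on widely separated scales. There are three main findings.

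\subsection*{Spurious steady states}

We construct a network with two distinguished middleman nodes, both about half full in every limit stationary equilibrium. In the large finite game, the two stocks instead swing between about $10\%$ and $90\%$ of capacity. This is the long-run behavior of \emph{every} subgame perfect equilibrium, however it depends on history or on the identities of the agents. It holds from \emph{every} initial state, including the steady state itself, apart from an exponentially small probability (Theorem~\ref{thm:spurious}). This result requires agents to discount heavily between one meeting and the next.

\subsection*{Arbitrary dynamics with patient agents}

One might expect such behavior to disappear as the discount factor $\delta$ tends to $1$. In the infinite economy it does not. Given a vector field, we build one network in which the stocks at designated nodes follow that field to any desired accuracy, for all $\delta$ close to $1$ and in all equilibria, including those with sunspots (Theorem~\ref{thm:universal}).

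The mechanism is competition among middlemen. When a node is well stocked, its customers lower their bids. A second middleman who relies on one of these customers then values his own stock less, and starts selling to a low bidder whom he would otherwise turn away. Thus a full node empties another one. Patient agents anticipate this, and every link transmits incentives in both directions. Most of the work lies in controlling these two effects uniformly as $\delta\to1$.

\subsection*{Limits to prediction}

Guessing that every node is half full gives the steady-state inventories within $1/2$. Any smaller constant error is PPAD-hard to achieve, even with patient agents. Predicting whether a node of the infinite economy ends up nearly full or nearly empty is PSPACE-hard, even when all equilibria agree on the answer (Theorem~\ref{thm:hard}).

\subsection{Related Work}

The journal article \citet{NSB16} characterizes the stationary trade pattern for very patient agents. \citet{N12} obtained endogenous fluctuations under a different matching process, for which a limit stationary equilibrium may fail to exist. The search friction of \citet{NSB13} restores existence, and our results show that it does not remove the fluctuations. Without inventories the picture is very different: \citet{M11} proves that all equilibria of bargaining in a stationary network are payoff equivalent.

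Cycles in search markets go back at least to \citet{DF89}. The closest results with middlemen are those of \citet{NWW19}, who find multiple steady states and nonstationary equilibria when middlemen hold assets, and \citet{GWW24}, who find self-fulfilling inventory fluctuations. These papers show that \emph{some} equilibria fluctuate. Here all equilibria follow a motion that is prescribed in advance.

\citet{BM86} showed that arbitrary smooth dynamics arise in optimal growth with sufficiently heavy discounting. For a fixed technology, turnpike theorems such as that of \citet{S76} restore convergence when the planner is patient. Theorem~\ref{thm:universal} rules out a general turnpike theorem for trading networks. Arbitrary dynamics are also known for learning rules in games \citep{AFP21}, where agents do not look ahead.

In mean field games, particular limit equilibria may fail to be limits of finite-player equilibria \citep{NST20}, and particular finite-player equilibria may have no mean field counterpart \citep{DGG19}. \citet{BL08} show, without strategic agents, that a mean field fixed point need not describe the long run. \citet{YGH24} prove inapproximability and PPAD-completeness results for general mean field games. Their hardness result for stationary equilibria uses freely designed transition laws and holds even for a fixed policy. In the present model the dynamics under fixed strategies are linear and stable, so all the complexity has to come from bargaining.

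We borrow several tools. Our switching rules are of the kind introduced by \citet{GK73}, and averaging over shifted grids follows \citet{DGP09}. We bound extreme equilibrium payoffs in the manner of \citet{SS84}, compare the probabilities of rare transitions as in \citet{FW84}, and reduce from the Pure-Circuit problem of \citet{DFHM22}.

Sections~\ref{sec:model} and~\ref{sec:concept} give the model and the solution concepts, and Section~\ref{sec:build} gives the construction. Section~\ref{sec:patient} treats patient agents, and Section~\ref{sec:finite} the finite-player game. Section~\ref{sec:conc} lists open questions. The longer proofs are in the appendix.

\section{The Model}\label{sec:model}

The model is that of \citet{NSB13}, with all transaction costs equal to zero.

\subsubsection*{Trading Network:}
Each node $i$ of a finite directed graph is a population of $N_i$ producers, middlemen or consumers. Links run from producers to middlemen, from middlemen to consumers, and from producers to consumers. There is one indivisible good, and an agent holds at most one unit. A consumer at node $c$ values it at $V_c\ge0$. We put $V_i=0$ at the other nodes and $\bar V=\max_cV_c$.

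The \emph{state} $\mu$ lists the fraction $\mu_m$ of agents who hold the good at each middleman node $m$. By convention $\mu_i=1$ at producer nodes and $\mu_i=0$ at consumer nodes.

\subsubsection*{The Bargaining Process:}
In each period a link $e=(i,j)$ is drawn with probability $\pi_e$, and one agent is drawn uniformly from each end. The pair is \emph{feasible} if the agent at $i$ has the good and the agent at $j$ does not. In a feasible pair a fair coin picks a proposer, who passes or names a price, and the other agent accepts or rejects. To keep payoffs bounded, prices lie in $[0,\bar V]$.

A producer who sells leaves with continuation payoff $0$, and a consumer who buys leaves with continuation payoff $V_c$. Each is replaced by a clone. Middlemen stay forever. The whole history is public.

\subsubsection*{Replicated Economy:}
In the $k$th replica $\Gamma^k$, node $i$ has $kN_i$ agents and the discount factor per period is $\delta^{1/k}$. We specify the matching probabilities by \emph{intensities} $w_e>0$, with $\pi_e=w_e/|w|$ and $|w|=\sum_ew_e$. One unit of time is $k|w|$ periods. An agent at $i$ is then drawn on link $e$ at rate $w_e/N_i$, and he discounts at rate $\rho/2$, where
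\[
\rho=2|w|\ln(1/\delta).
\]
For a fixed network, $\delta\to1$ means $\rho\to0$.

\rem For a given $\rho$, multiplying all $w_e$ and $N_i$ by an integer $L$ is the same as replacing $k$ by $Lk$. We may therefore use rational populations, and clear denominators at the end.

\section{Solution Concepts}\label{sec:concept}

For $\Gamma^k$ we use subgame perfect equilibrium in behavior strategies, with no further restriction. For the infinite economy we use the equations of \citet{NSB13}, without the assumption that the state is constant.

Let $v_i$ be the difference between the payoffs of an agent at $i$ with and without the good. The surplus on a link is $z_{ij}=v_j-v_i$. Let $\lambda_{ij}\in[0,1]$ be the probability that a feasible pair trades.

To allow for sunspots, all processes are adapted to an arbitrary public filtration, and statements about them hold almost surely for almost every $t$. For bounded processes we write $Df=h$ if $2f(t)-\int_0^t(\rho f-h)\,ds$ is a martingale. When $f$ is Lipschitz in time,
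\[
Df=\rho f-2\dot f .
\]
A reader interested only in perfect foresight may take this as the definition.

\begin{definition}
A dynamic equilibrium is a bounded process $(\mu,v,\lambda)$ such that, for all middleman nodes $m$ and all nodes $i$,
\begin{align}
N_m\dot\mu_m&=(1-\mu_m)\sum_pw_{pm}\lambda_{pm}-\mu_m\sum_cw_{mc}\lambda_{mc},\label{eq:mu}\\
Dv_i&=\rho V_i+\frac1{N_i}\Big(\sum_jw_{ij}(1-\mu_j)z_{ij}^+-\sum_jw_{ji}\mu_jz_{ji}^+\Big),\label{eq:v}
\end{align}
with $\lambda_e=1$ when $z_e>0$ and $\lambda_e=0$ when $z_e<0$. A limit stationary equilibrium is a constant dynamic equilibrium.
\end{definition}

For constants, \eqref{eq:mu} and \eqref{eq:v} are the balance and payoff equations of \citet{NSB13}, so the last definition agrees with theirs. The following comparison principle is our main tool for bounding values.

\begin{lemma}\label{lem:comp}
Let the possibly random functions $\Phi_i(y,t)$ be uniformly Lipschitz in the vector $y$ and nonincreasing in $y_j$ for $j\ne i$. Suppose that, for some $a\ge0$, we have $\Phi_i(y+\kappa\mathbf1,t)\ge\Phi_i(y,t)+a\kappa$ for all $\kappa\ge0$. If bounded processes $y,y'$ and a constant $b\ge0$ satisfy
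\[
Dy_i+\Phi_i(y,t)\le Dy_i'+\Phi_i(y',t)+b\quad\text{for all }i,
\]
then $y_i\le y_i'+b/(\rho+a)$ for all $i$.
\end{lemma}

\begin{lemma}\label{lem:exist}
For each deterministic path $\mu$, equation \eqref{eq:v} has a unique bounded solution, and its coordinates lie in $[0,\bar V]$. A dynamic equilibrium exists from every initial state.
\end{lemma}

\pf{Lemmas~\ref{lem:comp} and~\ref{lem:exist}} See Appendix~\ref{app:basic}.

\section{Programming A Trading Network}\label{sec:build}

We first describe the behavior that we want, and then a network that enforces it.

\begin{definition}
A program consists of a dimension $d$, a margin $\gamma\in(0,1/100]$ and finitely many rules. A rule $B$ has an owner $m(B)\in\{1,\dots,d\}$, a rate $s_B>0$, and finitely many conditions on $x\in[0,1]^d$. Each condition has the form $x_i>\theta$ or $x_i<\theta$, with $\theta\in[-1,2]$. It clearly holds (clearly fails) if it holds (fails) and $|x_i-\theta|\ge2\gamma$.
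\end{definition}

The intention is that node $m(B)$ sells at the additional rate $s_B$ when all the conditions of $B$ hold. Let $s=\sum_Bs_B$, and let $n$ be $d$ plus the number of rules and conditions.

\subsection{The network}

The construction uses small parameters $\eps$, $\nu\le\eps^8$ and $\sigma$, all reciprocals of integers. Constants in $O(\cdot)$ depend only on the program, and are polynomial in $n$, $s$ and $1/\gamma$.

\emph{Middlemen.} The nodes $1,\dots,d$ are the \emph{stores}. They form layer $0$, and we write $x=(\mu_1,\dots,\mu_d)$. An \emph{inverter} $j$ is a node with an input node $i(j)$ and a threshold $\theta_j$. It is meant to be empty when $\mu_{i(j)}>\theta_j$ and full when $\mu_{i(j)}<\theta_j$.

Each condition on $x_i$ with threshold $\theta$, in each rule, gets its own inverter in layer $1$, with input $i$ and threshold $\theta$. If the condition is $x_i<\theta$, this inverter is in turn the input of an inverter in layer $2$, with threshold $1/2$. The last inverter of a condition is its \emph{indicator}, which is meant to be empty when the condition holds. Let $J_B$ be the set of indicators of rule $B$.

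For a node in layer $\ell$, put
\[
a_m=\eps^{-3\ell},\qquad N_m=\eps^{7\ell},\qquad w_m=a_mN_m=\eps^{4\ell}.
\]
Higher layers are thus faster and smaller.

In the proof of Theorem~\ref{thm:spurious} only, we add one more middleman node $*$, the \emph{trigger}, to the set $J_B$ of one rule. It has $a_*=1$ and $N_*=w_*=\nu$. When there is no trigger we take $\nu=\eps^8$.

\emph{Producers and consumers.} There is one producer node $p$. The consumer nodes are an \emph{outlet} $o(m)$ for each middleman node $m$, a node $c_B$ for each rule, and one further node $c_0$. The populations are
\[
N_p=\sigma^{-4},\qquad N_{o(j)}=\eps^3w_{i(j)}/\sigma\ \text{ for inverters }j,\qquad N_{c_B}=\eps^3\nu/\sigma,
\]
and $\sigma^{-2}$ at all other consumer nodes.

\emph{Links.} With $g=\eps^{-9}$, the links are as follows.
\begin{center}
\begin{tabular}{llll}
link & for each & intensity & kind\\\hline
$(p,m)$ & middleman node $m$ & $w_m$ & firm\\
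$(p,c)$ & consumer node $c$ & $gN_c$ & firm\\
$(m,o(m))$ & middleman node $m$ & $\eps w_m$ & firm\\
$(i(j),o(j))$ & inverter $j$ & $\eps^3w_{i(j)}$ & firm\\
$(j,c_B)$ & rule $B$ and $j\in J_B$ & $\eps^3\nu$ & firm\\
$(j,c_0)$ & inverter $j$ & $w_j/\eps$ & marginal\\
$(m(B),c_B)$ & rule $B$ & $s_B$ & marginal
\end{tabular}
\end{center}
Trade will always be worthwhile on firm links, while marginal links act as switches. For small $\eps$ a middleman at $m$ is drawn at total rate at most $2a_m/\eps$. Hence every solution of \eqref{eq:mu} satisfies
\begin{equation}\label{eq:speed}
|\dot\mu_m|\le2a_m/\eps\le2\eps^{-7}.
\end{equation}

\emph{Valuations.} We choose these so that $(v_i-v_p)/\rho$ stays near a target $\bar y_i$. Put $\bar y_p=0$. Put $\bar y_i=1$ at the inverters, the trigger and $c_0$, and $\bar y_i=2$ at the stores and the nodes $c_B$. Let $\psi_m=1+\rho/a_m$. The targets of the outlets are defined, from the highest layer downward, by
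\begin{equation}\label{eq:target}
\psi_m\bar y_m=\sum_{c:\,(m,c)\text{ firm}}\frac{w_{mc}}{w_m}(\bar y_c-\bar y_m).
\end{equation}
In this sum the outlet $o(m)$ has weight $\eps$. Every other term has weight at most $\eps^3$, and involves either a node $c_B$ or the outlet of a node $j$ in the next layer, for which $\psi_j\le\psi_m$. Therefore
\[
\bar y_{o(m)}=\frac{\psi_m\bar y_m}{\eps}(1+O(\eps)),\qquad
G_j:=\bar y_{o(j)}-\bar y_{i(j)}=\frac{\psi_j}{\eps}(1+O(\eps))
\]
for middleman nodes $m$ and inverters $j$. The target rises by at least $1$ along every firm link, and is constant along every marginal link. Finally, let
\[
V_c(\rho)=(\rho+g)\bar y_c+
\begin{cases}
\sigma\theta_jG_j&\text{if $c=o(j)$ for an inverter $j$},\\
\sigma/2&\text{if }c=c_B,\\
0&\text{otherwise.}
\end{cases}
\]
These are polynomials in $\rho$ of degree at most two. Nothing else in the network depends on $\rho$.

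\subsection{Incentives and inventories}

We now say when each link is meant to carry trade.
\begin{itemize}
\item A firm link is always \emph{on}.
\item The link $(j,c_0)$ is \emph{on} if $\mu_{i(j)}\ge\theta_j+\gamma$, and \emph{off} if $\mu_{i(j)}\le\theta_j-\gamma$.
\item The link $(m(B),c_B)$ is \emph{on} if $\sum_{j\in J_B}\mu_j\le\frac1{4(s+1)}$, and \emph{off} if this sum is at least $3/4$.
\end{itemize}
A link may be neither on nor off. It is \emph{nearly on} (\emph{nearly off}) at $\mu$ if it is on (off) at some state within $\eps^2$ of $\mu$ in the maximum norm.

\begin{lemma}\label{lem:values}
Let $\eps$ be small enough, depending only on the program. Given $\nu$ and $\bar\rho\ge1$, let $\sigma$ be small enough. Suppose that $0<\rho\le\bar\rho$ and that $|V_c-V_c(\rho)|\le\sigma^2$ for all $c$. Put $\tau=\sigma/(\rho+g)$. If $\mu$ satisfies \eqref{eq:speed} and $v$ is a bounded solution of \eqref{eq:v}, then
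\begin{itemize}
\item $z_e\ge\rho/2$ on every firm link;
\item $z_e\ge\eps^2\rho\tau$ on every marginal link that is nearly on;
\item $z_e\le-\eps^2\rho\tau$ on every marginal link that is nearly off.
\end{itemize}
For $\bar\rho=1$ and $\nu=\eps^8$, both $1/\eps$ and $1/\sigma$ can be taken polynomial in $n$, $s$ and $1/\gamma$.
\end{lemma}

\pf{Lemma~\ref{lem:values}} See Appendix~\ref{app:values}.

\rem The lemma has no lower bound on $\rho$. However patient the agents are, and whatever they expect, the current state determines their decisions except near the thresholds.

\medskip
Call $(\mu,\lambda)$ \emph{obedient} if \eqref{eq:mu} holds at every middleman node other than the trigger, $\lambda_e\ge1-\eps^2$ whenever $e$ is on, and $\lambda_e\le\eps^2$ whenever $e$ is off. Under the hypotheses of Lemma~\ref{lem:values}, every dynamic equilibrium is obedient. The tolerance $\eps^2$ is needed later for the finite game.

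\begin{lemma}\label{lem:stock}
Let $\eps$ be small enough and let $(\mu,\lambda)$ be obedient. Then $x$ moves by $O(\eps^2)$ in any interval of length $\eps^2$. For $t\ge\eps^2$,
\begin{equation}\label{eq:program}
\dot x_m=1-x_m-x_m\sum_{B:\,m(B)=m}s_B\chi_B(t)+O(\eps),
\end{equation}
with $\chi_B(t)\in[0,1]$. Here $\chi_B=1$ if all conditions of $B$ clearly hold, and $\chi_B=0$ if one of them clearly fails. For a rule with the trigger, the conclusion $\chi_B=1$ also requires $\mu_*=0$, and $\chi_B=0$ whenever $\mu_*\ge3/4$.
\end{lemma}

\pf{Lemma~\ref{lem:stock}} See Appendix~\ref{app:stock}.

\section{Dynamics With Patient Agents}\label{sec:patient}

\subsection{Arbitrary Dynamics}

A vector field on $[0,1]^d$ is \emph{admissible} if it has the form
\[
F_m(x)=1-x_m-x_mS_m(x)
\]
with each $S_m$ continuous and nonnegative. Away from the boundary this is no restriction. Given any continuous field $H$ on a compact subset of $(0,1)^d$, the functions $S_m=(1-x_m-\kappa H_m)/x_m$ are nonnegative there for small $\kappa>0$, and they extend to the cube. So $H$ is the restriction of an admissible field after a change in the unit of time.

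\begin{theorem}\label{thm:universal}
For every admissible $F$ and every $\eta>0$ there are a trading network with one producer node and no transaction costs, $d$ middleman nodes in it with inventories $x$, and numbers $\delta_0<1$ and $t_0\le\eta$ with the following property. For every $\delta\in[\delta_0,1)$, in every dynamic equilibrium from every initial state, $x$ moves by at most $\eta$ before time $t_0$, and
\[
|\dot x-F(x)|\le\eta\qquad\text{for }t\ge t_0 .
\]
In particular, $|F(x)|\le\eta$ at every limit stationary equilibrium.
\end{theorem}

\pf{Theorem~\ref{thm:universal}} Take $J$ cubic grids of mesh $h<1$, shifted by the vectors $(jh/J)\mathbf1$ for $0\le j<J$. For each store $m$ and each cell $Q$ whose closure meets the cube, introduce a rule with owner $m$ whose conditions describe $Q$. Its rate is $S_m(x_Q)/J$, where $x_Q$ is a point of the cube in the closure of $Q$. Rules with rate zero are omitted. Choose $\gamma<h/(4J)$.

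Each coordinate of $x$ is then within $2\gamma$ of a dividing hyperplane of at most one grid. So for all but at most $d$ grids, exactly one cell has $\chi_B=1$ and the others have $\chi_B=0$. In each remaining grid at most $2^d$ cells have $\chi_B>0$. The sum in \eqref{eq:program} therefore differs from $S_m(x)$ by at most
\[
\max_{|x'-x|_\infty\le h}|S_m(x')-S_m(x)|+d\,2^d\max S_m/J .
\]
This is as small as we wish for small $h$ and large $J$.

Now take $\eps$ small, $t_0=\eps^2$, $\bar\rho=1$, and $\sigma$ as in Lemma~\ref{lem:values}. Fix the valuations at $V_c(0)$. They are within $\sigma^2$ of $V_c(\rho)$ for all small $\rho$, that is, for all $\delta$ above some $\delta_0<1$. Lemmas~\ref{lem:values} and~\ref{lem:stock} give the result. \hfill$\Box$

\subsection{Endogenous Cycles}

Let $d=2$, $x^\circ=(\frac12,\frac12)$ and $r=|x-x^\circ|$. Write $\mathcal O$ for the circle $r=2/5$. Fix Lipschitz functions $\varphi$ and $\omega$ as follows.
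\begin{itemize}
\item $\varphi$ takes values in $[-2,\frac1{20}]$. It is positive for $r<\frac25$, negative for $r>\frac25$, and equal to $-2$ for $r\ge0.45$.
\item $\omega$ takes values in $[0,\frac1{20}]$. It equals $\frac1{20}$ for $r\le0.44$ and $0$ for $r\ge0.45$.
\end{itemize}
With $\perp$ denoting counterclockwise rotation by a right angle, define
\begin{equation}\label{eq:hopf}
F(x)=\varphi(r)(x-x^\circ)+\omega(r)(x-x^\circ)^\perp .
\end{equation}
This field is admissible. For $r\ge0.45$ we have $S_m=1$. For $r\le0.45$ we have $x_m\in[0.05,0.95]$ and $F_m\le\max\{1-2x_m,0.02\}+0.0225\le1-x_m$. Along its orbits $\dot r=\varphi(r)r$, and the angle grows at rate $\omega(r)$. Its only zero is $x^\circ$.

\begin{corollary}\label{cor:cycle}
For every $\eta\in(0,1/50)$ there are a network and $\delta_0<1$ such that the following holds for all $\delta\in[\delta_0,1)$. Every limit stationary equilibrium has $|x-x^\circ|<\eta$. In every dynamic equilibrium with $|x(0)-x^\circ|\ge\eta$, for instance one that starts with no inventories, $x$ eventually stays within $\eta$ of $\mathcal O$ and goes around it forever.
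\end{corollary}

\pf{Corollary~\ref{cor:cycle}} Apply Theorem~\ref{thm:universal} to \eqref{eq:hopf} with an error much smaller than $\eta$. Then $\dot r$ is positive and bounded away from zero for $\eta/2\le r\le2/5-\eta/2$, and negative and bounded away from zero for $r\ge2/5+\eta/2$. Near $\mathcal O$ the angular speed lies between $1/40$ and $1/10$. \hfill$\Box$

\subsection{Complexity Of Prediction}

In the next theorem the input is a network with rational data, one producer node and no transaction costs, together with a rational $\delta$.

\begin{theorem}\label{thm:hard}
The following hold.
\begin{itemize}
\item[(i)] For every constant $\alpha<1/2$, it is PPAD-hard to find a vector within $\alpha$, in the maximum norm, of the state of some limit stationary equilibrium.
\item[(ii)] Given also an initial state and a node $m$, it is PSPACE-hard to distinguish the case in which eventually $\mu_m\le0.1$ in every dynamic equilibrium from the case in which eventually $\mu_m\ge0.9$ in every dynamic equilibrium.
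\end{itemize}
Both problems remain hard if the solver may replace $\delta$ by any discount factor in $[\delta,1)$.
\end{theorem}

\pf{Theorem~\ref{thm:hard}} See Appendix~\ref{app:hard}.

\section{The Finite-Player Game}\label{sec:finite}

In $\Gamma^k$ a single trade moves the state, and an agent may be rewarded or punished for what he does. When $\rho$ is large, neither effect can overturn the incentives of Lemma~\ref{lem:values}.

\begin{lemma}\label{lem:spe}
Fix a program, a small enough $\eps$, and $\nu$. Take $\rho$ large enough, then $\sigma$ small enough, and let $V_c=V_c(\rho)$. For all large $k$ the game $\Gamma^k$ has a subgame perfect equilibrium. In every subgame perfect equilibrium, after every history that ends with the draw of a feasible pair and a proposer on a link $e$, the probability of trade is at least $1-\eps^2$ if $e$ is nearly on, and at most $\eps^2$ if $e$ is nearly off.
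\end{lemma}

\pf{Lemma~\ref{lem:spe}} See Appendix~\ref{app:spe}.

\medskip
This gives a finite-player counterpart of Theorem~\ref{thm:universal}.

\begin{theorem}\label{thm:track}
For every admissible $F$ and all $\eta,T>0$ there are a network, a discount factor and $c>0$ with the following property. For all large $k$, in every subgame perfect equilibrium of $\Gamma^k$ and after every history, with time measured from that history,
\[
\Pr\Big(\sup_{t\le T}\Big|x(t)-x(0)-\int_0^tF(x(u))\,du\Big|>\eta\Big)\le e^{-ck}.
\]
\end{theorem}

\pf{Theorem~\ref{thm:track}} See Appendix~\ref{app:track}.

\medskip
A limit stationary equilibrium is meant to describe the long-run distribution of a large economy, so time tends to infinity before $k$ does. Theorem~\ref{thm:track} does not settle what happens in that order. A cycling economy may reach the steady state through a rare fluctuation, and the theorem's error term allows it to stay there. The next result excludes this as the long-run outcome.

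\begin{theorem}\label{thm:spurious}
For every $\eta\in(0,1/50)$ there are a network with one producer node and no transaction costs, two middleman nodes in it with inventories $x$, a discount factor, and constants $c,T>0$ such that the following hold.
\begin{itemize}
\item[(i)] Every limit stationary equilibrium has $|x-x^\circ|\le\eta$.
\item[(ii)] Let $A_t$ be the event that, during $[t,t+T]$, the vector $x$ stays within $\eta$ of $\mathcal O$ and goes around it at least once. For all large $k$ the game $\Gamma^k$ has a subgame perfect equilibrium, and in every one, from every initial state,
\[
\liminf_{t\to\infty}\Pr(A_t)\ge1-e^{-ck}.
\]
\end{itemize}
\end{theorem}

\rem The proof uses the trigger. This node is so small that its rare fluctuations are far more frequent than those of any other node. When it happens to run empty, it pushes the economy away from the steady state, but it has no such effect near the cycle. Leaving the steady state is then exponentially more likely than returning to it.

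In this section $\rho$ is large compared with each agent's meeting rate. Scaling up the populations brings $\delta$ numerically as close to $1$ as desired, but it does not make the agents patient in the sense of Section~\ref{sec:patient}.

\medskip
\pf{Theorem~\ref{thm:spurious}} See Appendix~\ref{app:spurious}.

\section{Conclusions And Future Work}\label{sec:conc}

A trading network always has a steady state, and its inventories converge under fixed strategies. Yet the steady states may say nothing about equilibrium play in the finite game, and patient agents in the infinite economy can be led to follow any admissible vector field. A justification of stationary analysis must therefore use further properties of the network or of its parameters.

Two questions remain. The first is to identify natural classes of networks, perhaps trees or networks with comparable populations, in which equilibria do converge. The second concerns the finite game with patient middlemen. Their future rents may support rewards and punishments as in a repeated game, and Lemma~\ref{lem:spe} does not cover that case.

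\section{APPENDIX}

\subsection{Proof of Lemmas~\ref{lem:comp} and~\ref{lem:exist}}\label{app:basic}

For bounded $f$ and $\Lambda\ge0$, integration by parts gives
\begin{equation}\label{eq:rep}
f(t)=\mathbb E_t\int_t^\infty\tfrac12e^{-(\rho+\Lambda)(u-t)/2}(Df+\Lambda f)(u)\,du .
\end{equation}
Choose $\Lambda$ so large that $\Lambda y_i-\Phi_i(y,t)$ is nondecreasing in every coordinate. Let $M$ be the essential supremum of $\max_i(y_i-y_i')$, and suppose that $M>0$. Then
\[
\Lambda y_i-\Phi_i(y,t)\le\Lambda(y_i'+M)-\Phi_i(y'+M\mathbf1,t)\le\Lambda y_i'-\Phi_i(y',t)+(\Lambda-a)M .
\]
Hence $(D+\Lambda)(y_i-y_i')\le b+(\Lambda-a)M$. By \eqref{eq:rep}, $(\rho+\Lambda)M\le b+(\Lambda-a)M$. This proves Lemma~\ref{lem:comp}.

In the same way, \eqref{eq:rep} turns \eqref{eq:v} into a fixed point equation for a contraction with modulus $\Lambda/(\rho+\Lambda)$. Comparison with the constants $0$ and $\bar V$ bounds the solution.

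For existence, give the deterministic measurable paths $\lambda$ the weak$^*$ topology. They form a compact, convex, metrizable set. A path $\lambda$ determines $\mu$ by \eqref{eq:mu}, and then $v$ by \eqref{eq:v}. These solutions are unique and uniformly Lipschitz, so by the Arzel\`a--Ascoli theorem they depend continuously on $\lambda$, locally uniformly in time. Map $\lambda$ to the set of paths that agree with the signs of the resulting $z$. This correspondence has nonempty convex values and a closed graph. It has a fixed point by the Kakutani--Fan--Glicksberg theorem. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:values}}\label{app:values}

Constants in $O_*(\cdot)$ may depend, polynomially, on $1/\eps$, $1/\nu$ and $\bar\rho$ as well as on the program. Since $\tau\ge\sigma/(\bar\rho+g)$, a small enough $\sigma$ makes every $O_*(\sigma^2)$ term below at most $\eps^3\tau$.

Put $y_i=(v_i-v_p)/\rho$ and
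\[
q=\frac{Dv_p}\rho=\frac1{N_p}\sum_jw_{pj}(1-\mu_j)y_j^+\ge0 .
\]
For middlemen and consumers, \eqref{eq:v} becomes
\begin{align}
Dy_m+a_my_m^+-\sum_c\frac{w_{mc}}{N_m}(y_c-y_m)^+&=-q,\label{eq:ym}\\
Dy_c+gy_c^++\sum_m\frac{w_{mc}}{N_c}\mu_m(y_c-y_m)^+&=V_c-q.\label{eq:yc}
\end{align}
We treat $q$ as a given process. Lemma~\ref{lem:comp} then applies to this system with $a=0$.

\medskip
{\bf Step 1: a rough bound.} Comparison with the constant vector $(\bar V/g)\mathbf1$ gives $y_i\le\bar V/g$. As $\sum_jw_{pj}=O_*(\sigma^{-2})$ and $N_p=\sigma^{-4}$, it follows that $q=O_*(\sigma^2)$.

Next substitute $\bar y+\kappa\mathbf1$ for $y$, where $|\kappa|\le1$. By \eqref{eq:target}, the left side of \eqref{eq:ym} equals $(\rho+a_m)\kappa$. Every ratio $w_{mc}/N_c$ is $O_*(\sigma)$, so the left side of \eqref{eq:yc} equals $V_c+(\rho+g)\kappa+O_*(\sigma)$. We may therefore apply Lemma~\ref{lem:comp} with $b=0$, for a positive and for a negative $\kappa$ of size $O_*(\sigma)$. This gives
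\[
\xi_i:=y_i-\bar y_i=O_*(\sigma),
\]
uniformly in $\rho\in(0,\bar\rho]$. The claim for firm links follows, and on these links we may drop the positive parts.

From now on we apply Lemma~\ref{lem:comp} to one equation at a time.

\medskip
{\bf Step 2: consumers.} Let $c=o(j)$ for an inverter $j$, and let $i=i(j)$. Then $w_{ic}/N_c=\sigma$ and $w_{jc}/N_c=\eps^2\sigma$. Since $\bar y_c-\bar y_j=O(G_j)$, equation \eqref{eq:yc} gives
\[
(D+g)\xi_c=\sigma G_j\big(\theta_j-\mu_i+O(\eps^2)\big).
\]
The process $\tau G_j(\theta_j-\mu_i)$ satisfies an equation of the same form, because \eqref{eq:speed} gives $\tau|\dot\mu_i|\le2\eps^{-7}\sigma/g=2\eps^2\sigma$. Comparison with $a=g$ yields
\begin{equation}\label{eq:outlet}
\xi_{o(j)}=\tau G_j\big(\theta_j-\mu_{i(j)}+O(\eps^2)\big).
\end{equation}

For $c=c_B$, each link from $J_B$ has $w_{jc}/N_c=\sigma$ and a target gap of $1$. The marginal link contributes $O_*(\sigma^2)$ by Step 1. The same argument yields
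\begin{equation}\label{eq:rule}
\xi_{c_B}=\tau\Big(\tfrac12-\sum_{j\in J_B}\mu_j+O(\eps^2)\Big).
\end{equation}

At every other consumer node $(D+g)\xi_c=O_*(\sigma^2)$, and so $\xi_c=O_*(\sigma^2)$.

\medskip
{\bf Step 3: the middlemen's equation.} Let $b_m=\sum_{c:\,(m,c)\text{ firm}}w_{mc}/w_m$, so that $0<b_m\le1$. Divide \eqref{eq:ym} by $a_m$ and subtract \eqref{eq:target}. Consider a firm link $(m,c)$ with $c\ne o(m)$. It has $w_{mc}/w_m\le\eps^3$, and $\xi_c=O(\psi_m\tau/\eps)$ by \eqref{eq:outlet} and \eqref{eq:rule}. Therefore
\begin{equation}\label{eq:xi}
\frac{D\xi_m}{a_m}+(1+b_m)\xi_m-\sum_{c:\,(m,c)\text{ marginal}}\frac{w_{mc}}{w_m}(\xi_c-\xi_m)^+
=\eps\,\xi_{o(m)}+O(\eps^2\psi_m\tau).
\end{equation}
Note that $\rho+a_m=a_m\psi_m$. So by Lemma~\ref{lem:comp} with $a=a_m$, an error $O(\eps^2\psi_m\tau)$ in this equation changes its solution by $O(\eps^2\tau)$.

\medskip
{\bf Step 4: inverters.} Let $j$ be an inverter and $i=i(j)$. By Step 2, equation \eqref{eq:xi} reads
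\[
\frac{D\xi_j}{a_j}+(1+b_j)\xi_j-\frac{(-\xi_j)^+}{\eps}=\eps G_j\tau(\theta_j-\mu_i)+O(\eps^2\psi_j\tau).
\]
Define
\[
\hat\xi=\eps G_j\tau(\theta_j-\mu_i)\times
\begin{cases}
1/(\psi_j+b_j)&\text{if }\mu_i\le\theta_j,\\
1/(\psi_j+b_j+1/\eps)&\text{if }\mu_i\ge\theta_j.
\end{cases}
\]
Since $\eps G_j=\psi_j(1+O(\eps))$ and $\psi_j\ge1$, this is a decreasing function of $\mu_i$ whose slope lies between $\eps\tau/2$ and $2\tau$ in absolute value.

Substituting $\hat\xi$ in the left side of the equation gives $\eps G_j\tau(\theta_j-\mu_i)-(2/a_j)\,d\hat\xi/dt$. The last term is $O(\eps^2\tau)$, because $|\dot\mu_i|\le2a_i/\eps=2\eps^2a_j$. Hence $\xi_j=\hat\xi+O(\eps^2\tau)$, and
\[
z_{jc_0}/\rho=\xi_{c_0}-\xi_j=-\hat\xi+O(\eps^2\tau).
\]
If the link is nearly on, this is at least $\frac12\eps\tau(\gamma-\eps^2)-O(\eps^2\tau)\ge\eps^2\tau$. If it is nearly off, the same calculation gives at most $-\eps^2\tau$.

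\medskip
{\bf Step 5: stores.} A store looks ahead on the time scale on which $x$ itself moves, so the current state need not determine its value. A bound on its option value is enough. By Step 2, equation \eqref{eq:xi} reads
\[
D\xi_m+(1+b_m)\xi_m-\sum_{B:\,m(B)=m}s_B(\xi_{c_B}-\xi_m)^+=O(\eps^2\psi_m\tau),
\]
and $\xi_{c_B}\le\tau/2+O(\eps^2\tau)$. At the constant $0$ the left side is at most $0$. At the constant $u=\tau s/(2(s+1))$ it is at least $u-s(\tau/2-u)-O(\eps^2\tau)=-O(\eps^2\tau)$. By comparison,
\[
-O(\eps^2\tau)\le\xi_m\le\frac\tau2-\frac{\tau}{2(s+1)}+O(\eps^2\tau).
\]
Combine this with \eqref{eq:rule}. If $(m,c_B)$ is nearly on, then $\xi_{c_B}-\xi_m\ge\tau/(4(s+1))-O(\eps^2\tau)$. If it is nearly off, then $\xi_{c_B}-\xi_m\le-\tau/4+O(\eps^2\tau)$. Both claims follow for small $\eps$.

Every requirement on $\eps$ and $\sigma$ above compares them with the reciprocal of a polynomially bounded constant. This gives the last statement of the lemma. \hfill$\Box$

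\subsection{Proof of Lemma~\ref{lem:stock}}\label{app:stock}

The total meeting rate of an agent at a store is $O(1)$, which gives the first claim. For an inverter $j$, equation \eqref{eq:mu} gives
\begin{align*}
\dot\mu_j&\le a_j\big(1-\mu_j/(2\eps)\big)&&\text{while $(j,c_0)$ is on},\\
\dot\mu_j&\ge a_j\big((1-\mu_j)/2-O(\eps)\big)&&\text{while $(j,c_0)$ is off}.
\end{align*}
Here $a_j\ge\eps^{-3}$. So $\mu_j=O(\eps)$ once the link has been on for a time $\eps^2/2$, and $\mu_j=1-O(\eps)$ once it has been off for that long.

Suppose that a condition clearly holds or clearly fails at time $t\ge\eps^2$. Throughout $[t-\eps^2,t]$ the relevant store is on the same side of the threshold, at distance at least $\gamma$. Its inverter in layer $1$ is then within $O(\eps)$ of its intended value on $[t-\eps^2/2,t]$. The inverter in layer $2$, if there is one, is within $O(\eps)$ of its intended value at time $t$.

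Thus at time $t$ the indicator is $O(\eps)$ if the condition clearly holds, and $1-O(\eps)$ if it clearly fails. The link $(m(B),c_B)$ is therefore on or off in the cases stated. Equation \eqref{eq:mu} for the store now gives \eqref{eq:program}, since its firm sales have total rate $O(\eps)$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

In both parts we give a rational program with $n$, $s$ and $1/\gamma$ polynomially bounded, and use its network with valuations $V_c(0)$. As in the proof of Theorem~\ref{thm:universal}, Lemma~\ref{lem:stock} then applies to every dynamic equilibrium for every $\delta\ge\delta_0$. The network and a rational $\delta_0$ can be computed in polynomial time.

\medskip
{\bf Part (i).} An instance of Pure-Circuit has variables that take values in $\{0,1,\bot\}$. Each variable is the output of exactly one gate, and there are two types of gate.
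\begin{itemize}
\item A NOR gate has two inputs and one output. The output must be $1$ if both inputs are $0$, and $0$ if some input is $1$.
\item A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.
\end{itemize}
Finding a satisfying assignment is PPAD-complete \citep[Theorem 2.1]{DFHM22}.

Fix a rational $b\in(0,0.1]$ with $b+\alpha<1/2$, and let $\gamma=1/100$. Every store will own exactly one rule, of rate $2/b$. By \eqref{eq:program}, in a limit stationary equilibrium a store holds at most $b$ if all its conditions clearly hold, and at least $1-b$ if one clearly fails.

Each variable $u$ gets a store $x_u$. The output of a NOR gate with inputs $u,u'$ has the conditions $x_u>1/2$ and $x_{u'}>1/2$. The two outputs of a PURIFY gate with input $u$ have the conditions $x_u<2/5$ and $x_u<3/5$, respectively. Each variable also gets two more stores: a $1$-probe with condition $x_u<1/5$, and a $0$-probe with condition $x_u>4/5$.

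Given a vector within $\alpha$ of an equilibrium state, assign $u$ the value $i$ if the entry for its $i$-probe is below $1/2$, and $\bot$ if neither entry is. An entry below $1/2$ means that the probe holds less than $1-b$. So the value $1$ implies $x_u<0.22$, and the value $0$ implies $x_u>0.78$. In particular the assignment is well defined. Conversely, $x_u\le b$ forces the value $1$, and $x_u\ge1-b$ forces the value $0$.

These implications verify the NOR gates, and show that a PURIFY gate copies an input in $\{0,1\}$. Finally, $x_u$ is always at distance at least $0.1$ from one of $2/5$ and $3/5$. So one output of each PURIFY gate lies in $\{0,1\}$.

\medskip
{\bf Part (ii).} Fix a halting polynomial-space Turing machine for a PSPACE-complete language. Encode its configurations as bit strings so that one step is a map $f$ in which each output bit depends on a bounded number of input bits. We may assume that halting configurations are fixed by $f$, and that their first bit is $1$ exactly when they accept.

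Stores $1$ and $2$ form a clock. They run the fixed program of Corollary~\ref{cor:cycle} for $\eta=1/100$, with its rates rounded to rationals, and start at the point $(\frac12,\frac1{10})$ of $\mathcal O$. After time $\eps^2$ the angle increases at a rate between $1/40$ and $1/10$. So each half-turn with $x_1\ge1/2$ contains an interval of length $3$ on which $x_1\ge3/4$. Each half-turn with $x_1\le1/2$ contains one on which $x_1\le1/4$.

For each bit $i$ there are two stores, with inventories $P_i$ and $Q_i$. A level of at most $0.1$ represents $1$, and a level of at least $0.9$ represents $0$. Initially the levels are exactly $0$ or $1$, and both $P$ and $Q$ represent the starting configuration. The rules all have rate $20$.
\begin{itemize}
\item $P_i$ has a holding rule $\{x_1<0.7,\ P_i<1/2\}$. For each term of a disjunctive normal form of $f_i$ it also has a writing rule, which requires $x_1>0.6$ and that the term be true of $Q$, read with thresholds $1/2$.
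\item $Q_i$ has a holding rule $\{x_1>0.3,\ Q_i<1/2\}$ and a writing rule $\{x_1<0.4,\ P_i<1/2\}$.
\end{itemize}
By \eqref{eq:program}, a store for which some $\chi_B=1$ at all times reaches a level of at most $0.1$ within time $3$, and stays there. A store for which all $\chi_B=0$ likewise reaches and keeps a level of at least $0.9$.

While $x_1\ge0.45$, the string $Q$ is therefore preserved. During the interval with $x_1\ge3/4$ the holding rules of $P$ are inactive, and $P$ becomes $f(Q)$. It keeps this value for the rest of the half-turn. Indeed, if $f_i(Q)=1$, then a writing rule or the holding rule of $P_i$ clearly holds at each moment, and if $f_i(Q)=0$, then all its rules clearly fail. In the same way, the next half-turn preserves $P$ and copies it to $Q$.

Each turn of the clock thus performs one step of the machine. Eventually $Q_1\le0.1$ if the machine accepts, and $Q_1\ge0.9$ if it rejects. \hfill$\Box$

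\subsection{Proof of Lemma~\ref{lem:spe}}\label{app:spe}

Let $\rho\ge g$, and apply Lemma~\ref{lem:values} with $\bar\rho=\rho$. The letter $K$ denotes constants that do not depend on $\rho$, $\sigma$ or $k$, provided that $\sigma$ is small enough given $\rho$. Every agent's total meeting rate is at most $K$. In this proof, constants in $O(1/k)$ and $O(1/k^2)$ may depend on the whole network.

\medskip
{\bf Step 1: benchmark payoffs.} For a state $\mu$, let $v(\mu)$ be the solution of \eqref{eq:v} for the constant path $\mu$. Lemma~\ref{lem:values} applies to its surpluses $z(\mu)$. Define the benchmark payoffs with and without the good by
\[
U_i^1(\mu)=V_i+\sum_j\frac{w_{ij}}{\rho N_i}(1-\mu_j)z_{ij}^+,\qquad
U_i^0(\mu)=\sum_j\frac{w_{ji}}{\rho N_i}\mu_jz_{ji}^+ .
\]
Then $v_i=U_i^1-U_i^0$. We bound the Lipschitz constant $L_i$ of these functions in the maximum norm.

Let $H_i$ be the supremum over $\mu$ of $\sum_ew_ez_e^+/(\rho N_i)$, where the sum is over the links at $i$ whose other end is a middleman node. It is zero when $i$ is itself a middleman node. By Step 1 of Appendix~\ref{app:values}, $H_i\le K\sigma\rho$ at outlets, and $H_i\le K\sigma$ elsewhere.

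The vector $v(\mu)$ solves the equations for $\mu'$ with an error of at most $\rho\max_iH_i\,|\mu-\mu'|_\infty$. By Lemma~\ref{lem:comp}, $v$ is therefore $K\sigma\rho$-Lipschitz. The formulas for $U$ now give $L_i\le H_i+K\sigma$, so
\begin{equation}\label{eq:lip}
L_i\le K\sigma\rho\ \text{ at outlets},\qquad L_i\le K\sigma\ \text{ elsewhere}.
\end{equation}

\medskip
{\bf Step 2: one meeting.} Let $\Delta=1/(k|w|)$ be the length of a period, and let $\beta=e^{-\rho\Delta/2}$. Fix a subgame perfect equilibrium. Let $E_i$ be the supremum, over all agents at $i$ and all histories at the start of a period, of the distance between the agent's continuation payoff and his benchmark. It is finite because prices are bounded.

Consider a feasible pair on $(i,j)$ at state $\mu$, and write $z=z_{ij}(\mu)$. Define an agent's \emph{gain} as his payoff minus $\beta$ times his current benchmark. There is a number $\zeta=E_i+E_j+O(1/k)$ with the following property. Without trade, both gains are within $\zeta$ of $0$. With trade at price $P$, they are within $\zeta$ of the \emph{nominal gains} $P-\beta v_i$ and $\beta v_j-P$. This holds on and off the equilibrium path.

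The responder can reject, so his expected gain is at least $-\zeta$. The proposer can pass. If $\beta z>2\zeta$, he can also offer the responder a nominal gain slightly above $2\zeta$. That price lies between $\beta v_i$ and $\beta v_j$, so it is allowed, and it is accepted for sure. Hence the proposer's expected gain is at least $\beta z^+-3\zeta$.

If $\lambda$ is the probability of trade, the two expected gains sum to at most $\lambda\beta z+2\zeta$. It follows that
\begin{equation}\label{eq:eff}
\beta(z^+-\lambda z)\le6\zeta .
\end{equation}
It also follows that the proposer's expected gain is within $5\zeta$ of $\beta z^+$, and the responder's is within $5\zeta$ of $0$.

\medskip
{\bf Step 3: one period.} Consider an agent at $i$ with benchmark $U$. He is in a feasible pair with probability at most $K\Delta$, and then Step 2 applies. By the definition of $U$, the terms $\beta z^+$ that he collects as a proposer have expectation $\beta\rho\Delta U/2$. When he is not in a feasible pair his holding is unchanged. The expected size of the change of state in one period is at most $K\Delta$.

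Since $\beta(1+\rho\Delta/2)=1+O(1/k^2)$, his payoff differs from $U$ by at most
\begin{equation}\label{eq:step}
\beta E_i+K\Delta\big(L_i+\max_jE_j\big)+O(1/k^2).
\end{equation}
For large $k$ we have $1-\beta\ge\rho\Delta/4$. Taking suprema gives
\[
E_i\le\frac K\rho\big(L_i+\max_jE_j\big)+O(1/k).
\]
For large $\rho$ and then large $k$, this and \eqref{eq:lip} give $\max_jE_j\le K\sigma$. Substituting back gives $E_i\le K\sigma/\rho$ at every node that is not an outlet.

No marginal link ends at an outlet. On a marginal link that is nearly on or nearly off we therefore have $\zeta\le K\sigma/\rho$, while $|z|\ge\eps^2\rho\tau\ge\eps^2\sigma/2$. By \eqref{eq:eff}, the unintended outcome has probability at most $K/(\eps^2\rho)$. This is below $\eps^2$ for large $\rho$. On a firm link $\zeta\le K\sigma$ and $z\ge\rho/2$, and the same conclusion holds.

\medskip
{\bf Step 4: existence.} Consider nonnegative continuation payoffs that depend only on an agent's node, his holding and the state, and that lie within $\bar E$ of the benchmarks. They form a compact convex set. Take $\bar E=K\sigma$ with $K$ large. For small $\sigma$ and large $k$, all the reservation prices that these payoffs induce lie in $[0,\bar V]$.

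Given such payoffs, let the proposer offer the responder's reservation price if the pair's actual surplus is positive, pass if it is negative, and mix in any way if it is zero. Let the responder accept whenever he weakly gains. This is an equilibrium of the period. The resulting payoffs are nonnegative, and by \eqref{eq:step} they again lie within $\bar E$ of the benchmarks.

The resulting payoffs are affine in the mixing probabilities. So we have a correspondence with nonempty convex values and a closed graph, and Kakutani's theorem gives a fixed point. By the one-shot deviation principle it is a subgame perfect equilibrium. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:track}}\label{app:track}

Take a network as in Lemma~\ref{lem:spe}, with or without a trigger. Fix an equilibrium and a starting history. Let $\lambda_e(t)$ be the probability of trade, given the history at the start of the current period and given that a feasible pair on $e$ is drawn. If $e$ has no feasible pair, choose any value consistent with the conclusion of Lemma~\ref{lem:spe}.

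Let $M_m(t)$ be $\mu_m(t)-\mu_m(0)$ minus the integral of the drift prescribed by \eqref{eq:mu}. At the ends of periods it is a martingale, with increments of size at most $2/(kN_m)$. Up to time $T$ its conditional variances sum to at most $2\eps^{-7}(T+1)/(kN_m)$.

The inequality of \citet{F75} states that a martingale starting at $0$, with increments bounded by $b$ and total conditional variance at most $\Sigma$, satisfies
\[
\Pr\big(\max|M|\ge u\big)\le2\exp\Big(-\frac{u^2}{2(\Sigma+bu)}\Big).
\]
Let $\mathcal N$ be the event that $|M_m|\le\eps^2/2$ on $[0,T]$ for all $m\ne*$. These nodes have $N_m\ge\eps^{14}$. So for large $k$,
\begin{equation}\label{eq:noise}
\Pr(\mathcal N)\ge1-e^{-c_1k},
\end{equation}
where $c_1>0$ depends only on the program, $\eps$ and $T$. In particular $c_1$ does not depend on $\nu$, $\rho$ or $\sigma$.

For $m\ne*$, let $\tilde\mu_m$ solve \eqref{eq:mu} with the same $\lambda$ and the same initial value, and let $\tilde\mu_*=\mu_*$. Equation \eqref{eq:mu} is affine in $\mu_m$ with a nonpositive coefficient. Variation of constants therefore gives $|\mu_m-\tilde\mu_m|\le2\sup|M_m|\le\eps^2$ on $\mathcal N$. A link that is on or off at $\tilde\mu$ is then nearly on or nearly off at $\mu$. By Lemma~\ref{lem:spe}, the pair $(\tilde\mu,\lambda)$ is obedient.

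So on $\mathcal N$ the path $x$ stays within $\eps^2$, in each coordinate, of a path to which Lemma~\ref{lem:stock} applies. Take the program from the proof of Theorem~\ref{thm:universal}, with an error much smaller than $\eta/T$, and take $\eps$ small. The theorem follows from the uniform continuity of $F$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:spurious}}\label{app:spurious}

Let $F$ be the field \eqref{eq:hopf}. Choose $T\ge100\pi$ so large that every orbit of $F$ that starts with $r\ge1/50$ is within $\eta/4$ of $\mathcal O$ at all times from $T$ on.

Take a program that approximates $F$ as in the proof of Theorem~\ref{thm:universal}. Add a \emph{reset rule} with owner $1$, rate $1$, the four conditions $0.3<x_i<0.7$ for $i=1,2$, and the trigger. When $r\ge1/3$, one of these conditions clearly fails.

We work with blocks of time of length $T+1$, and use the event $\mathcal N$ and the constant $c_1$ of \eqref{eq:noise} for that horizon. The field $F$ is Lipschitz. By Lemma~\ref{lem:stock} and Gronwall's inequality, we can choose the program and then $\eps$ so that the following holds on $\mathcal N$.
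\begin{quote}
($\dagger$) On any subinterval of a block on which the reset rule has $\chi_B=0$, except perhaps during the first $\eps^2$ units of time, $x$ stays within $\eta/4$ of the orbit of $F$ with the same starting point.
\end{quote}
We choose $\nu$ below, and then $\rho$ and $\sigma$ by Lemma~\ref{lem:spe}, which also gives existence.

\medskip
{\bf Part (i).} In a limit stationary equilibrium all firm links trade, so $\mu_*=1/(1+\eps+\eps^3)>3/4$. The reset rule is inactive. By Lemma~\ref{lem:stock}, $|F(x)|$ is as small as we like if the program is accurate and $\eps$ is small. Since $x^\circ$ is the only zero of $F$, we get $|x-x^\circ|\le\eta$.

\medskip
{\bf Part (ii).} Call a state \emph{good} if $x$ is within $\eta/2$ of $\mathcal O$.

\emph{Staying on the cycle.} Suppose that a block starts at time $t$ in a good state, and that $\mathcal N$ occurs. Apply ($\dagger$) up to the first time at which $r<0.35$. The orbit of $F$ stays within $\eta/2$ of $\mathcal O$, so there is no such time. The orbit makes more than two turns in time $T$. Hence $A_t$ occurs, and the block ends in a good state. This has conditional probability at least $1-e^{-c_1k}$.

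\emph{Steering the trigger.} Fix any history, a target (empty or full) and a time $t_1\in[\eps^2,T+1]$. We claim that, with probability at least $e^{-C\nu k}$, the trigger reaches the target within time $\eps^2$ and stays there until $t_1$. Here $C$ depends only on $\eps$ and $T$.

Let $R=\lfloor\eps^2k|w|\rfloor$, which is at least $2k\nu$ for large $k$. Use the link $(*,o(*))$ if the target is empty, and $(p,*)$ if it is full. Consider the event that each of the $k\nu$ agents at $*$ is drawn exactly once on this link in the first $R$ periods, and that no other draw involves $*$ until $t_1$. In one period, a given agent is drawn on this link with probability at least $\eps/(k|w|)$, and node $*$ is involved with probability at most $2\nu/|w|$. For large $k$ the event therefore has probability at least
\[
\Big(\frac R2\cdot\frac{\eps}{k|w|}\Big)^{k\nu}\Big(1-\frac{2\nu}{|w|}\Big)^{(T+2)k|w|}
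\ge\Big(\frac{\eps^3}3\,e^{-4(T+2)}\Big)^{k\nu}.
\]
The draws are independent of past play. By Lemma~\ref{lem:spe}, each of these meetings that is feasible ends in trade with conditional probability at least $1/2$. This costs a further factor of at most $2^{k\nu}$, and the claim follows.

\emph{Reaching the cycle.} Start a block at any history, and measure time from there.

If $r\ge1/50$, steer the trigger to be full for the whole block. On $\mathcal N$, property ($\dagger$) and the choice of $T$ show that the block ends in a good state.

If $r<1/50$, steer the trigger to be empty until time $1/4$, and full afterwards. In the square $|x-x^\circ|_\infty\le0.18$ the conditions of the reset rule clearly hold, and $|F|\le0.02$. We may assume that the error in approximating $F$ is at most $0.01$. So on $\mathcal N$, between times $\eps^2$ and $1/4$ and while it is in this square, the obedient path $\tilde x$ that accompanies $x$ satisfies
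\[
\Big|\frac{d\tilde x_1}{dt}+\tilde x_1\Big|\le0.03,\qquad\Big|\frac{d\tilde x_2}{dt}\Big|\le0.03 .
\]
It starts with $\tilde x_1\in(0.48,0.52)$. Hence it stays in the square until time $1/4$, and $\tilde x_1$ falls by an amount between $0.07$ and $0.14$. At time $1/4$ we thus have $r>1/50$. More than $T$ units of the block remain, and by ($\dagger$) it ends in a good state.

Now choose $\nu$ so small that $2C\nu\le c_1/3$. For large $k$, from any history, the block ends in a good state with probability at least
\[
e^{-2C\nu k}-e^{-c_1k}\ge e^{-c_1k/2}.
\]

\emph{The long run.} Take consecutive blocks, starting at any time. Let $b_j$ be the probability that the state is not good after $j$ blocks. We have shown that
\[
b_{j+1}\le\big(1-e^{-c_1k/2}\big)b_j+e^{-c_1k},\qquad\text{so}\qquad
b_j\le\big(1-e^{-c_1k/2}\big)^j+e^{-c_1k/2}.
\]
This bound is uniform in the starting time, the initial state and the equilibrium. Therefore
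\[
\limsup_{t\to\infty}\big(1-\Pr(A_t)\big)\le e^{-c_1k/2}+e^{-c_1k},
\]
and (ii) holds with $c=c_1/3$ for all large $k$. \hfill$\Box$

\end{document}
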